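# THE LOCAL GEOMETRY OF ATTRACTIVE GRAPHICAL MODELS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginals of binary pairwise graphical models with nonnegative interactions, allowing an arbitrary graph, arbitrary external fields and any number of hidden nodes. Up to relabeling of states, this class contains all binary tree models with hidden variables. We determine all of its inequality constraints to first order at independence, for every number of observed variables. The logarithm of the observed distribution lies, up to an error of higher order, in the polyhedral cone generated by the indicators of upper and lower orthants. The error bound does not depend on the graph or its parameters, and the whole cone is attained. We deduce a Lévy–Khintchine formula for the central moments, an exact description of the infinitely divisible members of the class, and the limiting distributions of likelihood ratio statistics.

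*Key words and phrases.* Graphical models, hidden data, Ising model, inequality constraints, total positivity, tangent cone, likelihood ratio test.

## 1. Introduction

The marginal distribution of a graphical model with hidden variables satisfies inequalities as well as equations, and the inequalities are much harder to find. Zwiernik and Smith [21] studied them for binary trees, and further descriptions were given in [1][2]. In their closing discussion, Zwiernik and Smith suggest treating more general graphical models and deriving the asymptotics of likelihood ratio statistics.

We take up both questions for the distributions

$$P_h(y)\propto\exp\Big(\sum_{uv\in E}J_{uv}y_uy_v+\sum_{v\in V}h_vy_v\Big),\qquad y\in\{0,1\}^V,\quad J_{uv}>0, \tag{1}$$

on an arbitrary finite graph $(V,E)$. These are the *attractive*, or ferromagnetic, Ising models. Let $\mathcal M_n$ be the closure of the set of all their marginals on $n$ nodes. Every distribution in a binary tree model belongs to $\mathcal M_n$ after a relabeling of states. Some restriction on signs is necessary, because with interactions of both signs the marginals are dense in the simplex [5].

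Members of $\mathcal M_n$ are log-supermodular, or $\mathrm{MTP}_2$. For $n=3$ this is the only constraint [5], and it describes the positive part of the tripod tree model [1]. For $n\ge4$ there are also the inequalities of Percus [17],

$$\mathbb E\prod_{i\in S}(X_i-X_i')\ge0, \tag{2}$$

where $X'$ is an independent copy of $X$. Bulatov et al. [5] used inequalities of this kind to show that $\mathcal M_4$ is smaller than the $\mathrm{MTP}_2$ class. Newman [16] bounded the size of the departure from independence by the covariances, but his bound does not identify its direction. When summation over hidden variables is replaced by maximization, Živný, Cohen and Jeavons [20] settled the case of four variables. The following example shows that these results miss some constraints, even arbitrarily close to independence.

**Example 1.** Let $k=x_1+\dots+x_5$, let $f(x)=(k-3)_++2(k-4)_+$, and let $P_\beta\propto e^{\beta f}$. This distribution is $\mathrm{MTP}_2$. All mixed differences of $f$ of even order are nonnegative, which is what (2) requires to first order. Moreover

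$$f(x)=\max_{y,y'\in\{0,1\}}\{y(k-3)+2y'(k-4)\},$$

so $f$ comes from an attractive model by maximizing over two hidden nodes. Nevertheless $P_\beta\notin\mathcal M_5$ for all small $\beta>0$, as we show in Section 3.3.

Our main theorem gives the complete list of first order constraints for every $n$. Near independence, any attractive model behaves like a superposition of rare hidden causes, each of which sets a group of observed variables either all to one or all to zero. In particular, the linear inequalities that hold to first order for one tree hold for all graphs.

The difficulty is uniformity in the graph. The observed variables can be almost independent while the hidden ones are numerous and strongly dependent, so high temperature expansions do not apply. We use two martingale constructions instead.

The first cuts edges at points where the two most affected observed variables are affected equally. Decomposing a measure by revealing variables is familiar from [15][9], and treating edges as intervals from [14]. The new ingredient is the rule for where to cut. The second construction follows the disagreement between two ordered models, in the spirit of [4]. We keep a third model between them, which stays nearly independent even when the disagreement becomes large.

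Section 2 introduces the models. Section 3 states the main theorem and derives its consequences. The two constructions occupy Sections 4 and 5, and Section 6 combines them. Section 7 discusses what remains open.

## 2. Attractive models with hidden variables

### 2.1. Networks

A *network* is a finite graph $(V,E)$ with couplings $0<J_{uv}<\infty$ and distinguished *observed* nodes $[n]=\{1,\dots,n\}$. A *field* is a vector $h\in[-\infty,\infty]^V$. We write $Y$ for a vector with law $P_h$, where $h_v=+\infty$ pins $Y_v$ to one and $h_v=-\infty$ pins it to zero. By $h[u,t]$ we denote $h$ with its $u$-th coordinate replaced by $t$.

The observed vector is $X=(Y_1,\dots,Y_n)$. Its law is $p_h$ and its mean is $m(h)$. Put

$$\gamma(h)=\sum_{i<j}\mathrm{Cov}_h(X_i,X_j),\qquad s(h,h')=\sum_{i=1}^n\big(m_i(h')-m_i(h)\big).$$

Throughout, $\|\cdot\|$ is the maximum norm of a function on the cube, and $\mathrm{dist}$ refers to this norm. The Euclidean norm is $|\cdot|$. Constants $C$ and implied constants depend only on $n$, unless a particular distribution has been fixed.

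**Lemma 2.** *In every network the following hold.*

(i) *Increasing functions of $Y$ are nonnegatively correlated under $P_h$.*

(ii) *If $h\le h'$, then $P_{h'}$ stochastically dominates $P_h$, and $\|p_{h'}-p_h\|\le s(h,h')$.*

(iii) *If $P_h=(1-q)P_g+qP_{g'}$ with $g\le g'$ and $0\le q\le1$, then $(1-q)\gamma(g)+q\gamma(g')\le\gamma(h)$.*

*Proof.* Part (i) is the FKG inequality [10], and the domination in (ii) is Holley's theorem [11]. Both extend to infinite fields by continuity. In a coupling with $X\le X'$ we have $\mathbb P(X\ne X')\le s(h,h')$, which gives the bound in (ii). Part (iii) is the law of total covariance, since all coordinates of $m(g')-m(g)$ are nonnegative. □

If $t\le h_u<\infty$, then splitting the weight of the state $y_u=1$ as $e^{h_u}=e^t+(e^{h_u}-e^t)$ gives

$$P_h=(1-q)P_{h[u,t]}+qP_{h[u,\infty]},\qquad q=P_h(Y_u=1)\,(1-e^{t-h_u}), \tag{3}$$

where $q=0$ if $t=h_u$. Conversely, every convex combination of $P_{h[u,t]}$ and $P_{h[u,\infty]}$ equals $P_{h[u,t']}$ for some $t'\ge t$.

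Exchanging zero and one at all nodes preserves the couplings and reverses the order of fields. We call this operation *reflection*.

### 2.2. The model $\mathcal M_n$

By definition, $\mathcal M_n$ is the closure of the set of all $p_h$, over all networks with $n$ observed nodes.

For a tree $T$ with $n\ge3$ leaves, rooted at an inner node, let $\mathcal M_T^+$ be the part of the general Markov model of [21] in which all transition matrices have nonnegative determinant. If their entries and determinants are positive and the root is nondegenerate, the joint law has the form (1). Hence $\mathcal M_T^+\subseteq\mathcal M_n$.

**Remark 3.** Hidden variables with finitely many ordered states and positive log-supermodular pair potentials give nothing new. Replace such a variable $H$ by the indicators $y_k$ of the events $H\ge k$. Each pair potential then has the form (1) in these indicators. The constraints $y_{k+1}\le y_k$ are enforced by terms $-Ky_{k+1}(1-y_k)$ in the exponent, with $K\to\infty$.

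## 3. Constraints near independence

### 3.1. The main theorem

For $S\subseteq[n]$ write $x_S=\prod_{i\in S}x_i$ and $\bar x_S=\prod_{i\in S}(1-x_i)$.

**Definition 4.** The *orthant cone* $\mathcal L_n$ consists of all functions on $\{0,1\}^n$ of the form

$$\ell(x)+\sum_{|S|\ge2}(c_S\,x_S+d_S\,\bar x_S),\qquad \ell\text{ affine},\quad c_S,d_S\ge0 .$$

This cone is polyhedral, and so closed. It is invariant under reflection, and it contains $\mathcal L_{n-1}$. The function $\mathrm{dist}(\cdot,\mathcal L_n)$ is sublinear.

Let $P\in\mathcal M_n$ be strictly positive. The mixed second differences of $\log P$ are the log odds ratios of two variables given all the others. They are nonnegative by Lemma 2(i). Let $\delta(P)$ be the largest of them. Summing differences shows that

$$\|\log P-\ell\|\le n^2\delta(P)\quad\text{for some affine }\ell. \tag{4}$$

Thus $\delta(P)$ measures the distance from independence. Put

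$$\alpha_n=1+\frac1{2n-1}.$$

**Theorem 5.** *Let $P$ be a strictly positive distribution on $\{0,1\}^n$.*

(a) *If $\log P\in\mathcal L_n$, then $P\in\mathcal M_n$.*

(b) *If $P\in\mathcal M_n$, then*

$$\mathrm{dist}(\log P,\mathcal L_n)\le C\,\delta(P)^{\alpha_n},$$

*where $C$ depends only on $n$.*

Part (a) uses a standard construction (see [5][20]), and the substance is in (b). Both are proved in Section 6.

The theorem can be read as a list of inequalities. Let $\nu,\nu'$ be distributions on the cube such that every $x_S$ and every $\bar x_S$ has at least as large a mean under $\nu'$ as under $\nu$. This is the concordance order of Joe [12]. Then every positive $P\in\mathcal M_n$ satisfies

$$\sum_x\big(\nu'(x)-\nu(x)\big)\log P(x)\ge-C\,\delta(P)^{\alpha_n}.$$

The differences $\nu'-\nu$ generate the dual cone of $\mathcal L_n$, so by (a) there are no further first order constraints.

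### 3.2. Central moments and infinite divisibility

As in [21], let $\lambda_i=\mathbb EX_i$ and $\mu_I=\mathbb E\prod_{i\in I}(X_i-\lambda_i)$. In these coordinates the theorem is a formula of Lévy–Khintchine type.

**Corollary 6.** *For every positive $P\in\mathcal M_n$ there are $a_S,b_S\ge0$ such that, for all $|I|\ge2$,*

$$\mu_I=\prod_{i\in I}(1-\lambda_i)\sum_{S\supseteq I}a_S+\prod_{i\in I}(-\lambda_i)\sum_{S\supseteq I}b_S+O\big(\delta(P)^{\alpha_n}\big).$$

*Proof.* We may assume $\delta=\delta(P)\le1$. Let $P_0$ be the product of the margins of $P$. By (4) we have $P/P_0=e^{O(\delta)}$, so $P/P_0=1+\log P-\log P_0+O(\delta^2)$. This is within $C\delta^{\alpha_n}$ of an element of $\mathcal L_n$.

Multiply by $\prod_{i\in I}(x_i-\lambda_i)$ and integrate against $P_0$. Affine terms vanish, as do terms with $S\not\supseteq I$. The remaining terms give the formula, with $a_S=c_S\prod_{i\in S}\lambda_i$ and $b_S=d_S\prod_{i\in S}(1-\lambda_i)$. □

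The next consequence is exact, and holds at any distance from independence. It identifies the energies that hidden attractive models can produce at every temperature. It also identifies the distributions produced by many weak hidden mechanisms acting in parallel.

**Corollary 7.** *For a positive distribution $P$ the following are equivalent.*

(i) $\log P\in\mathcal L_n$.

(ii) *The normalized power $P^\beta$ lies in $\mathcal M_n$ for every $\beta>0$.*

(iii) *$P$ is a limit of normalized pointwise products $\prod_jP_{k,j}$ of finitely many positive members of $\mathcal M_n$, where $\max_j\delta(P_{k,j})\to0$ as $k\to\infty$.*

*Proof.* Theorem 5(a) shows that (i) implies (ii). Taking $k$ factors $P^{1/k}$ shows that (ii) implies (iii).

Assume (iii). Conditional log odds ratios are nonnegative and add under products, so $\sum_j\delta(P_{k,j})$ is bounded in $k$. The distance from $\sum_j\log P_{k,j}$ to $\mathcal L_n$ is at most $C\sum_j\delta(P_{k,j})^{\alpha_n}$, which tends to zero. □

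### 3.3. Four and five observed variables

Let $f=\sum_Sf_Sx_S$ be a function on $\{0,1\}^4$. Denote by $\theta_{ij}^{ab}$ its mixed difference in $x_i,x_j$ when the other two coordinates equal $a,b$.

**Proposition 8.** *We have $f\in\mathcal L_4$ if and only if all $\theta_{ij}^{ab}$ are nonnegative and*

$$0\le f_{1234}\le\min_{i<j}\theta_{ij}^{00}+\min_{i<j}\theta_{ij}^{11}. \tag{5}$$

*Proof.* Since $\bar x_{ij}-x_{ij}$ is affine, we can take $d_{ij}=0$. Write $d=d_{1234}$. Then $f\in\mathcal L_4$ if and only if there are $d,d_{ijk}\ge0$ with

$$f_{1234}\ge d,\qquad f_{ijk}+d+d_{ijk}\ge0,\qquad f_{ij}\ge d+d_{ijk}+d_{ijl}$$

whenever $\{i,j,k,l\}=[4]$. The best choice is $d_{ijk}=(-f_{ijk}-d)_+$. The last condition then says that $\theta_{ij}^{01},\theta_{ij}^{10}\ge0$ and $f_{1234}-\theta_{ij}^{11}\le d\le\theta_{ij}^{00}$. Eliminating $d\in[0,f_{1234}]$ gives the claim. □

The lower bound in (5) is the linearization of (2). The upper bound is the condition found in [20] for maximization over hidden variables.

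For five variables there are inequalities of neither kind. Let $\theta_k$ be the average of the mixed second differences for which exactly $k$ of the other three coordinates equal one. For $x_S$ and $\bar x_S$ with $|S|=j+2$, the sequence $(\theta_k)_{k=0}^3$ is a positive multiple of $\binom kj$ and of $\binom{3-k}j$, respectively. Checking $j=0,1,2,3$ shows that

$$\theta_3-3\theta_2+3\theta_1\ge0\quad\text{on }\mathcal L_5.$$

In Example 1, $\log P_\beta$ has $(\theta_0,\dots,\theta_3)=(0,0,\beta,2\beta)$. The left-hand side equals $-\beta$, while $\delta(P_\beta)=2\beta$. By Theorem 5(b), $P_\beta\notin\mathcal M_5$ for small $\beta$.

### 3.4. Tangent cones and likelihood ratios

Fix a positive product distribution $P_0$.

**Corollary 9.** *As $t\downarrow0$, the sets $(\mathcal M_n-P_0)/t$ converge to*

$$\mathcal T=\{P_0f:\ f\in\mathcal L_n,\ \mathbb E_{P_0}f=0\}.$$

*For every tree $T$ with $n\ge3$ leaves, $\mathcal T$ is the convex hull of the tangent cone of $\mathcal M_T^+$ at $P_0$.*

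*Proof.* Suppose that $P_t=P_0(1+tf_t)\in\mathcal M_n$ and $f_t\to f$ along a sequence $t\downarrow0$. Then $\delta(P_t)=O(t)$ and $\log P_t=\log P_0+tf_t+O(t^2)$. Theorem 5(b) gives $f\in\mathcal L_n$. Conversely, if $P_0f\in\mathcal T$, then the normalized curve $P_0e^{tf}$ lies in $\mathcal M_n$ and has derivative $P_0f$ at zero.

The model $\mathcal M_T^+$ contains every mixture of two product distributions with ordered mean vectors: use identity matrices on the inner edges. In particular it contains $(1-t)P_0+tP_0(\cdot\mid x_S=1)$, and likewise for $\bar x_S$. The derivatives of these curves generate $\mathcal T$. □

Let $\mathcal H$ be the orthogonal complement of the affine functions in $L^2(P_0)$. Let $W$ be a standard Gaussian vector in $\mathcal H$, and let $\Pi W$ be its projection onto the cone $\mathcal L_n\cap\mathcal H$.

**Corollary 10.** *Consider $N$ independent observations from $P_0$, with $N\to\infty$. Twice the log likelihood ratio for testing independence against $\mathcal M_n$ converges in law to $\|\Pi W\|_{L^2(P_0)}^2$. For testing $\mathcal M_n$ against the saturated model, the limit is $\|W-\Pi W\|_{L^2(P_0)}^2$. Both limits are finite mixtures of $\chi^2$ distributions.*

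*Proof.* We use Chernoff's theorem [7], in the form of [19, Theorem 16.7]. It applies to nested subsets of a regular model whose rescalings at the true point converge and whose maximum likelihood estimators are consistent. The limit is then the difference of the squared Fisher distances from a standard Gaussian vector to the two limit sets.

Our sets are closed subsets of the simplex containing $P_0$, so the estimators are consistent. The Fisher norm of $P_0f$ is the $L^2(P_0)$ norm of $f$, and Corollary 9 supplies the limit set. The last statement holds for every polyhedral cone [18]. □

The first limit gives an asymptotic critical value that is valid simultaneously for all attractive hidden structures. For a single graph, convergence of the rescaled model follows from semi-algebraicity [8], and some low-dimensional phylogenetic cones are worked out in [13]. That argument does not cover the union over all graphs. The analogous test for the larger $\mathrm{MTP}_2$ class is due to Bartolucci and Forcina [3].

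## 4. Cutting a network

For $m\in\mathbb R^n$ let

$$Q(m)(x)=\prod_{i=1}^n\big(m_ix_i+(1-m_i)(1-x_i)\big).$$

When $m\in[0,1]^n$, this is the product distribution with mean $m$. Every law is a mixture of product distributions. We show that for attractive models the mixture can be chosen to have small variance and, at the same time, to respect a given ordering of fields.

**Theorem 11.** *Let $h\le h'$ be fields on a network. There are random vectors $M\le M'$ in $[0,1]^n$, taking finitely many values, such that*

$$p_h=\mathbb E\,Q(M),\qquad p_{h'}=\mathbb E\,Q(M'),\qquad \mathbb E|M-m(h)|^2\le2\gamma(h).$$

*Proof.* We use induction on the number of edges. If no path joins two distinct observed nodes, then the observed variables are independent under every field. In this case take $M=m(h)$ and $M'=m(h')$.

Otherwise put $\sigma_v=2Y_v-1$, and color each node $v$ with an index $k\in[n]$ that maximizes $\mathrm{Cov}_h(X_k,\sigma_v)$. Variables with values in $\{0,1\}$ satisfy $\mathrm{Cov}(X_k,X_i)\le\mathrm{Var}(X_i)$, so we can give each observed node $i$ the color $i$. Hence there is an edge $uv$ whose ends have different colors. Let $i$ be the color of $u$.

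Up to factors that depend on a single variable, the weight of this edge is $1+\rho\sigma_u\sigma_v$, where $\rho=\tanh(J_{uv}/4)\in(0,1)$. For $a\in[\rho,1]$ put $b=\rho/a$, and define $Z\in\{-1,1\}$ by

$$\mathbb P(Z=z\mid Y)=\frac{(1+a\sigma_uz)(1+b\sigma_vz)}{2(1+\rho\sigma_u\sigma_v)}. \tag{6}$$

For $a=1$ we have $Z=\sigma_u$, and for $a=\rho$ we have $Z=\sigma_v$. The function $\mathbb P(Z=1\mid Y)$ is increasing in $Y$, so the numbers $c_k=\mathrm{Cov}_h(X_k,Z)$ are nonnegative.

The quantity $c_i-\max_{k\ne i}c_k$ is continuous in $a$. It is nonnegative at $a=1$ and nonpositive at $a=\rho$. Choose $a$ so that it vanishes. The two largest coordinates of $c$ are then equal. Thus $c_k\le\sum_{l\ne k}c_l$ for every $k$, and

$$\sum_kc_k^2\le2\sum_{k<l}c_kc_l. \tag{7}$$

The denominator in (6) cancels the weight of the edge. So, given $Z=z$, the vector $Y$ follows the network without $uv$, with a new field $h_z$. The field at $u$ changes by $J_{uv}/2+z\log\frac{1+a}{1-a}$, and similarly at $v$. When $a=1$ or $b=1$, the corresponding node is pinned to $(1+z)/2$.

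Define $Z'$ and $h'_z$ from $h'$ with the same kernel (6). By Lemma 2(ii) we can couple so that $Z\le Z'$, and then $h_Z\le h'_{Z'}$. Apply the induction hypothesis conditionally on $(Z,Z')$. This produces $M\le M'$ with the required mixtures.

It remains to bound the variance. Since $Z$ is binary, $D=m(h_Z)-m(h)$ is a random scalar multiple of $c$. By (7) and the law of total covariance,

$$\mathbb E|D|^2\le2\sum_{k<l}\mathbb E\,D_kD_l=2\gamma(h)-2\,\mathbb E\gamma(h_Z).$$

Given $(Z,Z')$, the mean of $M$ is $m(h_Z)$. Therefore

$$\mathbb E|M-m(h)|^2=\mathbb E|D|^2+\mathbb E|M-m(h_Z)|^2\le\mathbb E|D|^2+2\,\mathbb E\gamma(h_Z)\le2\gamma(h).\qquad\square$$

## 5. Three ordered fields

Theorem 11 compares a nearly independent model with a larger one, up to an error of order $\sqrt\gamma$. We need to compare two models whose difference is only of order $\gamma$. The next construction amplifies such a difference, making it zero with high probability and much larger otherwise. Property (c) below says that, when outcomes are weighted by the size of the difference, some model between the two remains nearly independent on average.

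**Proposition 12.** *Let $h^-\le h^\circ\le h^+$ be fields on a network. There is a random sequence, of bounded length, of spanning subnetworks with fields $h_t^-\le h_t^\circ\le h_t^+$, starting from the given ones, with the following properties. Write $p_t^-,p_t^\circ,p_t^+$ for the observed laws, $s_t=s(h_t^-,h_t^+)$ and $\gamma_t=\gamma(h_t^\circ)$.*

(a) *The processes $p_t^-$, $p_t^+$ and $s_t$ are martingales.*

(b) $\|p_{t+1}^\pm-p_t^\pm\|\le|s_{t+1}-s_t|$.

(c) *The process $s_t\gamma_t$ is a supermartingale.*

(d) $\|p_{t+1}^\circ-p_t^\pm\|\le2s_t$.

(e) *The final value of $s_t$ is either zero or at least one.*

*Proof.* We describe one step and omit the index $t$. If $s=0$ the sequence ends, so assume $s>0$. Call a node $u$ *opposed* if $h_u^-=-\infty$ and $h_u^+=\infty$. Call it *open* if $h_u^-<h_u^+$ and it is not opposed.

*Case 1: some node $u$ is open.* At least one of $h_u^-,h_u^+$ is finite. All the claims are invariant under reflection, so assume that $h_u^+$ is finite. By (3),

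$$P_{h^+}=(1-q)P_{h^+[u,h_u^-]}+qP_{h^+[u,\infty]},\qquad 0<q<1.$$

Replace $h^+$ by the first field (outcome 0) or the second (outcome 1), with probabilities $1-q$ and $q$. Leave $h^-$ unchanged. This gives (a). Each new field is comparable with $h^+$, so (b) follows from Lemma 2(ii).

Let $s^{(0)}\le s\le s^{(1)}$ be the two new values of $s$, and put

$$\tilde q=q\,s^{(1)}/s\in[q,1],\qquad\text{so that}\qquad 1-\tilde q=(1-q)\,s^{(0)}/s.$$

To update the middle field, let $g^0=h^\circ[u,h_u^-]$ and $g^\infty=h^\circ[u,\infty]$. By (3),

$$P_{h^\circ}=(1-q^\circ)P_{g^0}+q^\circ P_{g^\infty}.$$

Both factors in the formula for $q$ in (3) increase with the field, so $q^\circ\le q\le\tilde q$. There is therefore a field $g^1$, with $g^0\le g^1\le g^\infty$, such that

$$P_{g^1}=(1-q^\circ/\tilde q)P_{g^0}+(q^\circ/\tilde q)P_{g^\infty}.$$

On outcome $j$ we replace $h^\circ$ by $g^j$. In both cases the three fields remain ordered.

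By construction $P_{h^\circ}=(1-\tilde q)P_{g^0}+\tilde qP_{g^1}$. Lemma 2(iii) gives

$$(1-q)s^{(0)}\gamma(g^0)+q\,s^{(1)}\gamma(g^1)=s\big[(1-\tilde q)\gamma(g^0)+\tilde q\,\gamma(g^1)\big]\le s\,\gamma(h^\circ),$$

which is (c).

For (d), note that $h^-\le g^0\le h^+$, so $p_{g^0}$ is within $s$ of both $p^-$ and $p^+$. Also $h^-\le g^0\le g^\infty\le h^+[u,\infty]$, and hence

$$\|p_{g^1}-p_{g^0}\|=\frac{q^\circ}{\tilde q}\,\|p_{g^\infty}-p_{g^0}\|\le\frac q{\tilde q}\,s^{(1)}=s.$$

*Case 2: no node is open, and some opposed node $u$ has a neighbor.* Sample $Y_u$ from $P_{h^\circ}$, and pin $u$ to that value in the middle field. Now $u$ is pinned in all three models, to values $0=y^-\le y^\circ\le y^+=1$. Delete every edge $uw$, and add $J_{uw}y^-$, $J_{uw}y^\circ$ and $J_{uw}y^+$ to the respective fields at $w$. This preserves the three laws and the order of the fields.

In this step $p^\pm$ and $s$ do not change, which gives (a) and (b). Lemma 2(iii) gives (c), and Lemma 2(ii) gives (d).

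*Termination.* Case 2 decreases the number of edges. Case 1 keeps the edges, and decreases the number of finite entries among the $h_u^\pm$ with $u$ open. So the number of steps is bounded. If neither case applies, then $h^-$ and $h^+$ differ only at isolated opposed nodes. Then $s$ equals the number of such nodes that are observed, which proves (e). □

## 6. Proof of the main theorem

We use the weak type inequality of Burkholder [6]. Let $(a_t)$ and $(b_t)$ be real martingales for the same filtration, with $|b_0|\le|a_0|$ and $|b_{t+1}-b_t|\le|a_{t+1}-a_t|$. Then

$$\mathbb P\big(\sup_t|b_t|\ge r\big)\le\frac2r\,\sup_t\mathbb E|a_t|\qquad\text{for all }r>0. \tag{8}$$

Let $U_n$ be the uniform distribution on $\{0,1\}^n$. We first prove a version of the theorem for the probabilities themselves.

**Proposition 13.** *For every network with $n$ observed nodes and every field $h$,*

$$\mathrm{dist}(p_h,\mathcal L_n)\le C\,\|p_h-U_n\|^{\alpha_n}.$$

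*Proof.* We use induction on $n$. For $n=1$ every function is affine, so the distance is zero. Let $n\ge2$, and put

$$\delta=\|p_h-U_n\|,\qquad\varepsilon=\alpha_{n-1}-1=\frac1{2n-3},\qquad\eta=\delta^{1/(1+2\varepsilon)}.$$

Since $U_n\in\mathcal L_n$, the distance is at most $\delta$. We may therefore assume that $\delta$ is positive and smaller than a constant depending on $n$. Then both $\eta$ and $\delta/\eta$ are small.

*Step 1: conditioning on the last variable.* Regard $1,\dots,n-1$ as the observed nodes, and write $U=U_{n-1}$. Apply Proposition 12 to

$$h^-=h[n,-\infty],\qquad h^\circ=h,\qquad h^+=h[n,\infty].$$

Thus $p_0^-$ and $p_0^+$ are the conditional laws given $X_n=0$ and $X_n=1$. Put $R_t=\max_\pm\|p_t^\pm-U\|$. We have $s_t\le CR_t$ for all $t$, and

$$R_0,\ s_0,\ \gamma_0\le C\delta.$$

Let $F=x_np_0^++(1-x_n)p_0^-$ and $\pi=P_h(X_n=1)=\frac12+O(\delta)$. Then

$$2p_h-F=(2\pi-1)\big(x_np_0^+-(1-x_n)p_0^-\big),$$

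and this is within $C\delta^2$ of an affine function. It suffices to bound $\mathrm{dist}(F,\mathcal L_n)$.

*Step 2: stopping.* Let $\tau$ be the first time at which $s_t=0$ or $R_t\ge\eta$. It exists by Proposition 12(e), because $s_t\ge1$ forces $R_t\ge1/C>\eta$. Let $R^*=\max_{t\le\tau}R_t$.

By Proposition 12(a) and (b), inequality (8) applies with $a_t=s_t\ge0$ and with $b_t$ any coordinate of $p_t^\pm-p_0^\pm$. A union bound gives

$$\mathbb P(R^*\ge r)\le C\delta/r\qquad\text{for all }r>0, \tag{9}$$

the case $r\le2R_0$ being trivial. By (9) and optional stopping,

$$\mathbb P(s_\tau>0)\le C\delta/\eta,\qquad\mathbb Es_\tau\le C\delta,\qquad\mathbb E\,s_\tau\gamma_\tau\le C\delta^2. \tag{10}$$

The last step may move $p^+$ or $p^-$ a long way, but the middle law satisfies

$$\|p_\tau^\circ-U\|\le C\min(R^*,\eta). \tag{11}$$

For $\tau\ge1$ this follows from Proposition 12(d), which bounds the left-hand side by $2s_{\tau-1}+R_{\tau-1}\le CR_{\tau-1}$. If $\tau=0$, then $s_0=0$ because $R_0<\eta$, and so $p_0^\circ=p_0^\pm$.

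Optional stopping also gives

$$F=\mathbb E\,p_\tau^\circ+\mathbb E\big[x_n(p_\tau^+-p_\tau^\circ)\big]+\mathbb E\big[(1-x_n)(p_\tau^--p_\tau^\circ)\big]. \tag{12}$$

We bound the distance of each term from $\mathcal L_n$.

*Step 3: the first term.* The law $p_\tau^\circ$ comes from a network with $n-1$ observed nodes. By the induction hypothesis, (11) and (9),

$$\mathrm{dist}(\mathbb E\,p_\tau^\circ,\mathcal L_n)\le C\,\mathbb E\min(R^*,\eta)^{1+\varepsilon}\le C\int_0^\eta r^\varepsilon\,\frac\delta r\,dr\le C\delta\eta^\varepsilon. \tag{13}$$

*Step 4: the other two terms.* Fix the history up to $\tau$, and apply Theorem 11 to $h_\tau^\circ\le h_\tau^+$. Write $\mathbb E'$ for expectation over the resulting pair $M\le M'$, and put $D=M'-M\in[0,1]^{n-1}$. Then

$$p_\tau^+-p_\tau^\circ=\mathbb E'\big[Q(M+D)-Q(M)\big],\qquad\mathbb E'\sum_iD_i\le s_\tau.$$

In particular both $\mathbb E'|D|$ and $\mathbb E'|D|^2$ are at most $s_\tau$.

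Let $o=(\frac12,\dots,\frac12)$ and $\tilde D_i=\min(D_i,\frac12)$. The function

$$Q(o+\tilde D)(x)=\prod_{i<n}\Big(\tfrac12-\tilde D_i+2\tilde D_ix_i\Big)$$

is a polynomial in $x$ with nonnegative coefficients, and $Q(o)$ is constant. Hence

$$x_n\big(Q(o+\tilde D)-Q(o)\big)\in\mathcal L_n. \tag{14}$$

Since $M_i+D_i\le1$, we have $0\le D_i-\tilde D_i\le2D_i|M_i-\frac12|$. The polynomial map $Q$ has bounded first and second derivatives on bounded sets. Comparing first with $Q(o+D)-Q(o)$, we obtain

$$\big\|\,[Q(M+D)-Q(M)]-[Q(o+\tilde D)-Q(o)]\,\big\|\le C\,|D|\,|M-o|. \tag{15}$$

By (11), $|m(h_\tau^\circ)-o|\le C\eta$. The Cauchy–Schwarz inequality and the variance bound in Theorem 11 give

$$\mathbb E'\big[|D|\,|M-o|\big]\le\sqrt{2s_\tau\gamma_\tau}+C\eta s_\tau. \tag{16}$$

Now average over the history. By the Cauchy–Schwarz inequality and (10),

$$\mathbb E\sqrt{s_\tau\gamma_\tau}\le\sqrt{\mathbb P(s_\tau>0)\;\mathbb E\,s_\tau\gamma_\tau}\le C\delta^{3/2}\eta^{-1/2}.$$

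Together with (14)–(16), this shows that the second term of (12) is within

$$C\big(\delta^{3/2}\eta^{-1/2}+\delta\eta\big) \tag{17}$$

of $\mathcal L_n$. By reflection the same bound holds for the third term.

Finally, $\delta\eta\le\delta\eta^\varepsilon$, and our choice of $\eta$ gives

$$\delta\eta^\varepsilon=\delta^{3/2}\eta^{-1/2}=\delta^{1+\varepsilon/(1+2\varepsilon)}=\delta^{\alpha_n}.$$

Adding (13) and (17) completes the induction. □

*Proof of Theorem 5.* (a) For $c>0$, attach a hidden node to the nodes of $S$, with couplings $K$ and field $\log(e^c-1)-K|S|$. Summing it out contributes the factor

$$1+(e^c-1)\exp\Big(-K\sum_{i\in S}(1-x_i)\Big),$$

which tends to $e^{cx_S}$ as $K\to\infty$. Reflection gives $e^{d\bar x_S}$, and fields on the observed nodes give the affine part. Using one hidden node for each nonzero term of $\log P$ shows that $P\in\mathcal M_n$.

(b) By continuity we may assume that $P=p_h$ for some network. Put $\delta=\delta(P)$. By (4), there is an affine function $\ell$ such that $f=\log P-\ell$ satisfies $\|f\|\le n^2\delta$. This proves the claim when $\delta\ge1$.

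Let $\delta<1$. The distribution $p\propto e^f$ comes from the same network, with different fields at the observed nodes. It satisfies $\|p-U_n\|\le C\delta$, and $2^np-f$ is within $C\delta^2$ of a constant. By Proposition 13,

$$\mathrm{dist}(\log P,\mathcal L_n)=\mathrm{dist}(f,\mathcal L_n)\le2^n\,\mathrm{dist}(p,\mathcal L_n)+C\delta^2\le C\delta^{\alpha_n}.\qquad\square$$

## 7. Discussion

Theorem 5 describes $\mathcal M_n$ to first order at independence, and Corollary 7 describes its infinitely divisible part exactly. They do not give a global semi-algebraic description of the kind available for trees. We do not know whether $\mathcal M_n$ is semi-algebraic for $n\ge4$, or whether a bounded number of hidden nodes suffices to generate it.

The error term cannot be removed. The star tree with four leaves gives $P\propto\cosh\big(t\sum_i(2x_i-1)\big)$. As $t\to0$ we have $\delta(P)\sim4t^2$, while the coefficient of $x_{1234}$ in $\log P$ is asymptotic to $-32t^4$. By Proposition 8, no exponent larger than two is possible for $n=4$. We have not determined the best exponent. If it equals two, then every facet of $\mathcal L_n$ yields an inequality with a quadratic correction that is valid for all graphs.
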